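# Communication Rates for Statistically Private Union of Itemsets among Many Semihonest Sites

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed association rule mining needs the union of the itemsets that are frequent at individual sites. This paper studies how many bits it takes to deliver that union to one site privately. There are $N$ semihonest sites with private channels and no setup, $K$ candidate itemsets, and coalitions of up to $t$ sites, where $1\le t<N/2$. Error and statistical leakage must be at most $\delta$. Let $N\to\infty$ and $\delta\to0$, with $K\ge N^2\log N$ and $\log(K/\delta)=o(N/\log N)$. We prove that the best two-round protocol sends $(1+o(1))N/(N-2t)$ bits per site per candidate. If also $\log(K/\delta)=o(N-2t)$, three rounds lower this to $(1+o(1))N/(N-t)$, and no number of rounds does better.

**Index Terms**—Data mining, privacy, set union, communication complexity.

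## 1 Introduction

When a transaction database is divided among several sites, every globally frequent itemset is frequent at some site. A mining algorithm can therefore restrict its attention to the union of the locally frequent itemsets. The local lists are sensitive, so the union should be formed without exposing them.

Kantarcioglu and Clifton [1, Theorem 3.1] showed how to do this with commutative encryption. Their theorem assumes that no two sites collude, and it allows the sizes of certain intersections to leak. With $N$ sites, each site sends on the order of $N$ ciphertexts for every candidate itemset.

The leakage and the assumptions can be removed by known methods, but the cost of doing so has not been settled. Consider a health agency that collects patterns from thousands of clinics. Without privacy, a clinic sends one bit per candidate. The standard private methods have it send a counter of about $\log N$ bits or a long random string, or else evaluate a Boolean gate securely for each of its bits. How much of this is necessary?

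Call the number of bits sent per site per candidate the *rate*. Let there be $K$ candidates, let up to $t$ sites collude, where $1\le t<N/2$, and allow error and statistical leakage $\delta$. We give a three-round protocol that reveals only the union, uses no computational assumption, and has rate at most

$$\frac{N-1}{N-t}+\frac{16\kappa}{N-2t}+O\!\left(\frac{N\kappa\log N}{K}\right),\qquad \kappa=\left\lceil\log\frac{2NK}{\delta}\right\rceil .$$

We also give a two-round protocol and lower bounds for both cases. Let $N\to\infty$ and $\delta\to0$, with $K\ge N^2\log N$ and $\kappa=o(N/\log N)$. The optimal rates are then as follows.

| Rounds | Optimal rate | Range of $t$ |
|---|---|---|
| two | $(1+o(1))\,N/(N-2t)$ | $1\le t<N/2$ |
| three or more | $(1+o(1))\,N/(N-t)$ | $1\le t\le N/2-\omega(\kappa)$ |

In this regime, protection against $o(N)$ colluders costs $1+o(1)$ bits per site per candidate. Protection against almost half of the sites costs $2+o(1)$.

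These results concern semihonest sites with private channels and no setup. The rates cover delivery of the union to one site. Announcing it to the others, as in the last step of [1], adds one round and at most 1 to the rate. For three or more rounds we do not determine the optimum when $t$ is within $O(\kappa)$ of $N/2$.

### 1.1 Private Union Overview

A candidate belongs to the union exactly when its column of $N$ membership bits is nonzero. A random linear fingerprint of $\kappa$ bits almost always detects this. Asking each site to share its contribution to the fingerprint would cost at least $\kappa$ bits per site. Instead, the sites share their raw bits, and the recipients compute the fingerprint on the shares.

The first sharing is packed as densely as privacy permits, and so cannot support multiplication. In the second round, only the fingerprints are moved to a sparser sharing. In the third, each fingerprint is multiplied by a secret random value and opened. The last two rounds handle $\kappa$ bits per candidate rather than $N$, so the first round dominates the cost.

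The lower bound rests on the fact that the traffic at a site nearly determines its input. A coalition must not learn those inputs, so the links it cannot see must carry almost as many bits as the inputs contain.

## 2 Background and Related Work

Tassa [2] replaced the commutative encryption of [1] with additive sharing and a keyed hash. His protocol has rate $\Theta(N\log N)$. A single site learns nothing extra, but two of three designated sites can together learn how many sites support each itemset.

General secure computation gives perfect privacy for $t<N/2$ [3], and this threshold cannot be raised for the OR function [4]. The best rates we know of come from combining standard tools. One can count supporters modulo a prime above $N$ and multiply the count by a secret nonzero value [5], [6]. With the multiplication protocol of [7], this gives rate $O(\log N)$ for large $K$ and every $t<N/2$. Packed sharing over fields of constant size [8], [9] gives constant rate for $t\le(1/2-c)N$, with a constant that grows as $c$ shrinks. Those methods need no error. By allowing a small error, we obtain the exact leading constant, and we keep it for $t$ much closer to $N/2$.

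Two-round protocols are known for OR with small error [10] and for general functions with none [11]. Halevi et al. [12] also limit what a colluding majority learns about an OR, which we do not attempt. Computationally secure union protocols such as [13] tolerate any number of colluders. Our lower bounds do not apply to them.

The ingredients of our protocols are known. Ramp sharing is from [14], and its use for sums at nearly optimal rate appears in [15]. Packed multiplication is from [8], batch generation of random sharings from [7], and testing by a random multiplier from [5], [10]. Extending a sharing scheme to a larger field by tensoring is used in [16], and changing the packing of shared values is studied in [17].

Among lower bounds, Data et al. [18] showed for three parties that a party's traffic determines its input. Damgård et al. [19] proved lower bounds for other functions that grow as $t$ approaches $N/2$. Our count of unseen traffic resembles the key-size bounds for secure summation [20], and we use the cut-and-paste identity of [21]. Ball et al. [22] recently proved that one errorless OR needs $(1-o(1))N\log N$ bits in the private simultaneous messages model. Our model differs by allowing interaction, error and many candidates.

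### 2.1 Secure Computation in the Semihonest Model

Sites $1,\dots,N$ communicate in finitely many synchronous rounds over private links. They have independent coins and no other setup. Site 1, the *collector*, produces the output. The *view* of a coalition consists of its inputs, its coins and the messages it receives. Distance between distributions means total variation distance, and logarithms are to base 2.

**Definition 2.1.** *A protocol for a function $f$ is $(t,\delta)$-secure if both of the following hold.*

1. *On every input $X$, the collector outputs $f(X)$ with probability at least $1-\delta$.*
2. *For every set $T$ of at most $t$ sites there is a randomized simulator $S_T$ such that, on every input $X$, the view of $T$ is within distance $\delta$ of $S_T(X_T,f(X))$.*

Every simulator receives the result. Our lower bounds therefore also cover protocols that reveal the result to everyone.

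For each round and each ordered pair of sites, the possible messages form a prefix-free set, which may consist of the empty string alone. Hence the entropy of a message is at most its expected length. The *cost* of a protocol is the maximum, over inputs, of the expected total number of bits sent.

### 2.2 Packed Secret Sharing

Let $R$ be a finite commutative ring containing a field with at least $2N$ elements. Fix distinct elements $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N$ of that field. Their differences are units, so interpolation at these points works over $R$. We call the $\beta$'s *slots*. Site $s$'s *share* of a polynomial $f$ is $f(\alpha_s)$.

To share $n\le N-t$ values, choose a uniformly random polynomial of degree at most $t+n-1$ that takes those values at $\beta_1,\dots,\beta_n$, and send out the shares. Any $t$ shares are uniform, whatever the values are.

Suppose further that $R$ is an algebra over a field $E$ with at least $N$ elements. Let $\mathcal P$ be a finite $E$-vector space of polynomials over $R$. The sites generate a *batch* from $\mathcal P$ in one round, as in [7]. Each site $i$ distributes shares of a uniform $P_i\in\mathcal P$. All sites then compute their shares of

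$$Q_l=\sum_{i=1}^N V_{li}P_i,\qquad l=1,\dots,N-t,$$

where $V$ is a Vandermonde matrix over $E$ in which any $N-t$ columns are independent. A batch costs at most $N^2\log|R|$ bits.

**Lemma 2.2.** *Condition on what a coalition $T$, $|T|\le t$, sees while a batch is generated. Then the $Q_l$ are independent, and each is uniform among the members of $\mathcal P$ that agree with $T$'s shares of it.*

**Proof.** Let $\mathcal P_0$ be the subspace of $\mathcal P$ that vanishes at the points of $T$. Given the view, the $P_i$ with $i\notin T$ are independent and uniform on cosets of $\mathcal P_0$. The columns of $V$ outside $T$ have rank $N-t$, so they define a linear map from $\mathcal P_0^{N-|T|}$ onto $\mathcal P_0^{N-t}$. □

## 3 Secure Union in Three Rounds

### 3.1 Problem Definition

The candidates of the current mining iteration are public and are numbered by $[K]=\{1,\dots,K\}$. Site $i$ holds the set $X_i\subseteq[K]$ of candidates that are frequent in its database. Write $x_{ij}=1$ if $j\in X_i$, and $x_{ij}=0$ otherwise. The function to be computed is $U=\bigcup_iX_i$. The rate of a protocol is its cost divided by $NK$.

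Throughout, $1\le t<N/2$ and $0<\delta<1$. We put

$$m=N-2t,\qquad \ell=\lceil\log 2N\rceil,\qquad \kappa=\lceil\log(2NK/\delta)\rceil ,$$

and use the fields $F=GF(2^\ell)$ and $E=GF(2^\kappa)$. Both have at least $2N$ elements.

### 3.2 Method

The collector chooses independent uniform $\rho_1,\dots,\rho_N\in E$. The *fingerprint* of candidate $j$ is

$$y_j=\sum_{i=1}^N\rho_ix_{ij}.$$

It is zero if $j\notin U$ and uniform if $j\in U$. Its value could identify the supporters of $j$, so it must stay hidden. We first show how to test shared values for zero, and then how to share the fingerprints cheaply.

#### 3.2.1 Testing Shared Values for Zero

We describe the test in enough generality for Section 5. Let $R$ be an $E$-algebra as in Section 2.2, let $\varphi:R\to E$ be $E$-linear, and let $1\le k\le m$. A *test* is specified by a unit $\theta\in R$, a set $B$ of at most $k$ slots, and a shared polynomial $f$ of degree at most $N-t-k$. The values being tested are $\varphi(\theta f(\beta))$ for $\beta\in B$.

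The test uses fresh polynomials $g$ and $o$, taken from batches for the $E$-vector spaces

$$\mathcal G=\{g:\deg g\le t+k-1,\ g(\beta)\in E\theta\text{ for }\beta\in B\},$$

$$\mathcal O=\{o:\deg o\le N-1,\ \varphi(o(\beta))=0\text{ for }\beta\in B\}.$$

Each site sends its share of $fg+o$ to the collector. This polynomial has degree at most $N-1$, so the collector can interpolate it. Writing $g(\beta)=r_\beta\theta$, the collector obtains

$$z_\beta=\varphi\big((fg+o)(\beta)\big)=r_\beta\,\varphi(\theta f(\beta)).\tag{1}$$

**Lemma 3.1.** *Suppose several tests are run in parallel, and that everything before the openings, apart from batch generation, is independent of the coins used for the batches. Let $|T|\le t$. Condition on the polynomials $f$ and on the view of $T$ before the openings. Then:*

1. *the multipliers $r_\beta$ of all tests are independent and uniform in $E$;*
2. *given also the values $z_\beta$, the opened polynomials are independent, and each is uniform among the polynomials of degree at most $N-1$ that agree with $T$'s shares of it and yield those values.*

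**Proof.** By Lemma 2.2, the polynomials $g$ and $o$ are conditionally independent and uniform subject to $T$'s shares. The linear map sending $g\in\mathcal G$ to $T$'s shares and the multipliers is onto $R^{|T|}\times E^{|B|}$, because $|T|+|B|\le t+k$. This proves part 1.

Now condition on the polynomials $g$ as well. Each $o$ is uniform on a coset of the space of members of $\mathcal O$ that vanish at the points of $T$. Adding $fg$ gives the coset described in part 2. That coset depends on $f$ and $g$ only through $T$'s shares and the values $z_\beta$. □

#### 3.2.2 Finding the Union from Shared Fingerprints

Divide the candidates into *packs* of $\ell(N-t)$, filling the last pack with dummy candidates that nobody holds. Write $(p,q)$ for candidate $q$ of pack $p$.

Site $i$ reads its bits for pack $p$ as $N-t$ elements of $F$ and shares them. Let $\sigma_{i,p,s,b}$ be bit $b$ of the share it gives to site $s$. Interpolation is linear over $GF(2)$. There are therefore public bits $\Lambda_{q,s,b}$, independent of $i$ and $p$, such that

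$$x_{i,(p,q)}=\sum_{s,b}\Lambda_{q,s,b}\,\sigma_{i,p,s,b}\pmod 2 .$$

Since $E$ has characteristic 2, it follows that

$$y_{(p,q)}=\sum_{s,b}\Lambda_{q,s,b}\,w_{p,s,b},\qquad\text{where }\ w_{p,s,b}=\sum_i\rho_i\,\sigma_{i,p,s,b}.\tag{2}$$

Site $s$ can compute $w_{p,s,b}$ by itself. The coefficients in (2) are the same for every pack, so several packs can be processed in the slots of one polynomial.

---

**Protocol 1** Union in three rounds

**Require:** $k=\lceil m/2\rceil$. The packs are arranged in *groups* of $k$, with $w=0$ for packs missing from the last group. Tests use $R=E$, $\varphi$ the identity, $\theta=1$ and $B=\{\beta_1,\dots,\beta_k\}$.

*Phase 1: Share the bits*
- Each site shares each of its packs over $F$.
- The collector sends $\rho_1,\dots,\rho_N$ to all sites.
- The sites generate the batches needed in Phase 3.

*Phase 2: Share the fingerprints*
- For each group $(p_1,\dots,p_k)$ and each bit position $b$, site $s$ shares $w_{p_1,s,b},\dots,w_{p_k,s,b}$ by a polynomial $f_{s,b}$ over $E$.
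- For each group and each $q$, every site computes its share of $f_q=\sum_{s,b}\Lambda_{q,s,b}f_{s,b}$.

*Phase 3: Test*
- The sites test every $f_q$, which gives the collector a value $z_j$ for each candidate $j$.
- The collector outputs $\{j:z_j\ne0\}$.

---

**Theorem 3.2.** *For all $K$, all $1\le t<N/2$ and all $0<\delta<1$, Protocol 1 is a three-round $(t,\delta)$-secure protocol for the union. Its cost is at most*

$$K\left(\frac{N(N-1)}{N-t}+\frac{16N\kappa}{N-2t}\right)+6N^2\ell\kappa .$$

*It remains $(t,\delta)$-secure if the collector afterward announces its output.*

**Proof.** The cost is counted in Section 6. Since $2k\le m+1$, each $f_q$ has degree at most $t+k-1\le N-t-k$, so it can be tested. By (2), its slots hold fingerprints. By (1), $z_j=r_jy_j$.

No candidate outside $U$ is ever output. A candidate in $U$ is missed only if $y_j=0$ or $r_j=0$. The error probability is thus at most $2K2^{-\kappa}\le\delta$.

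Fix an input and a coalition $T$ with $|T|\le t$. Call $\rho$ *good* if $y_j\ne0$ for all $j\in U$. The simulator chooses $\rho$ uniformly and runs the sites of $T$ on their inputs. It supplies the remaining messages as follows.

*Phase 1*: It runs batch generation as prescribed, which needs no inputs. It replaces the input shares sent to $T$ by other sites with uniform values. This is exact, because $T$ receives at most $t$ shares of each polynomial.

*Phase 2*: It again uses uniform values. This too is exact, because each $f_{s,b}$ is chosen with fresh coins.

*Phase 3*: It chooses independent uniform $z_j$ for $j\in U$, and sets all other $z_j$, including those of dummies, to zero. It then samples the opened polynomials as in part 2 of Lemma 3.1. If $\rho$ is good, part 1 shows that the real $z_j$ have this same conditional distribution. The announced output is a function of the $z_j$, so it is simulated as well.

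The real and simulated views therefore have the same distribution conditional on any good $\rho$. The probability that $\rho$ is not good is at most $K2^{-\kappa}\le\delta$. □

## 4 The Price of Security against Collusion

We now show that the leading term in Theorem 3.2 is necessary. Nothing is assumed about the structure of the protocol or its number of rounds.

For the lower bounds, assume $\delta\le1/16$ and put $\varepsilon=h(2\sqrt\delta)$, where $h$ is the binary entropy function. Then $\varepsilon\to0$ as $\delta\to0$. Let $\mathcal D$ be the input distribution in which the collector holds $[K]$ and the other sites hold independent uniform subsets of $[K]$.

**Lemma 4.1.** *Let $X$ be uniform on $\{0,1\}^L$, $L\ge1$. Suppose the distribution of $W$ given $X=x$ is within $\delta$ of one fixed distribution, for every $x$. Then $I(X;W)\le2\varepsilon L$.*

**Proof.** The joint distribution of $(X,W)$ is within $2\delta$ of the product of its marginals. Coupling separately for each value of $W$ gives a uniform $X'$, independent of $W$, with $\Pr[X\ne X']\le2\delta$. By Fano's inequality,

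$$L=H(X'\mid W)\le H(X\mid W)+h(2\delta)+2\delta L .$$

Finally, $2\delta\le h(2\delta)\le\varepsilon$. □

**Lemma 4.2.** *In a $(1,\delta)$-secure union protocol, let $\Pi_a$ consist of all messages sent or received by a site $a\ne1$. Under $\mathcal D$, we have $H(X_a\mid\Pi_a)\le\varepsilon K$.*

**Proof.** Fix a candidate $j$. For $b,c\in\{0,1\}$, let $P_{bc}$ be the distribution of $\Pi_a$ on the following inputs. Site $a$ holds a uniform set conditioned on $x_{aj}=b$. The collector holds $[K]$ if $c=1$, and $[K]\setminus\{j\}$ if $c=0$. All other sites hold the empty set.

A value $\pi$ of $\Pi_a$ occurs exactly when two independent events hold: the input and coins of $a$ are consistent with $\pi$, and so are those of the remaining sites. Hence $P_{bc}(\pi)=u_b(\pi)v_c(\pi)$ for some functions $u_b,v_c$, and

$$P_{01}(\pi)P_{10}(\pi)=P_{00}(\pi)P_{11}(\pi).\tag{3}$$

For the same reason, the distribution of the collector's output given $\pi$ and $c$ does not depend on $b$.

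When $c=0$, the union contains $j$ exactly if $b=1$. Correctness therefore puts $P_{00}$ and $P_{10}$ at distance at least $1-2\delta$. When $b=1$, the union is $[K]$ for both values of $c$. Privacy against site $a$ therefore puts $P_{10}$ and $P_{11}$ within $2\delta$. It follows that $\sum_\pi\min(P_{00},P_{11})\le4\delta$. By (3) and the Cauchy–Schwarz inequality,

$$\sum_\pi\min(P_{01},P_{10})\le\sum_\pi\sqrt{P_{00}P_{11}}\le\Big(\sum_\pi\min(P_{00},P_{11})\sum_\pi\max(P_{00},P_{11})\Big)^{1/2}\le\sqrt{8\delta}.$$

So some rule distinguishes $P_{01}$ from $P_{10}$ with average error at most $\sqrt{2\delta}$.

Under $\mathcal D$ the union is also $[K]$. By privacy against $a$, the distribution of $\Pi_a$ given $x_{aj}=0$ is within $2\delta$ of $P_{01}$, and given $x_{aj}=1$ it is within $2\delta$ of $P_{10}$. The same rule thus recovers $x_{aj}$ with error at most $\sqrt{2\delta}+2\delta\le2\sqrt\delta$. Fano's inequality gives $H(x_{aj}\mid\Pi_a)\le\varepsilon$. Summing over $j$ proves the lemma. □

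**Theorem 4.3.** *For $1\le t<N/2$ and $\delta\le1/16$, every $(t,\delta)$-secure union protocol has cost at least*

$$(1-3\varepsilon)\,K\,\frac{(N-1)^2}{N-t-1}.$$

**Proof.** Draw the input from $\mathcal D$ and fix a set $T$ of $t$ sites. Let $S$ be the set of sites outside $T$ other than the collector. Let $W$ be the traffic on links that touch $T$, and let $Z$ be the traffic on all other links.

The union is constant, and $X_T$ is independent of $X_S$. Privacy and Lemma 4.1 give $I(X_S;W)\le2\varepsilon|S|K$. The pair $(W,Z)$ contains every $\Pi_a$, so Lemma 4.2 gives $H(X_S\mid W,Z)\le\varepsilon|S|K$. Therefore

$$H(Z)\ge I(X_S;Z\mid W)\ge(1-3\varepsilon)|S|K .$$

The expected length of $Z$ is at least as large.

Now average over all $T$. A given link avoids $T$ with probability $\frac{(N-t)(N-t-1)}{N(N-1)}$, and the mean of $|S|$ is $\frac{(N-t)(N-1)}{N}$. Dividing the second quantity by the first gives the stated bound on the expected communication under $\mathcal D$. □

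## 5 Difficulties with the Two-Round Case

The middle round of Protocol 1 cannot simply be dropped. With only two rounds, a coalition containing the collector can replay the last round with a different input of its own. To prevent this, a site's first messages to the $N-t$ outsiders must already fix its input. Any $t$ of those messages must still hide it.

**Theorem 5.1.** *For $2\le t<N/2$ and $\delta\le1/16$, every two-round $(t,\delta)$-secure union protocol has cost at least*

$$(1-3\varepsilon)\,K\,\frac{(N-1)(N-2)}{N-2t}.$$

**Proof.** Fix a site $a\ne1$ with uniform input. For a set $S$ of other sites, let $M_S$ be the first-round messages from $a$ to $S$. They depend only on the input and coins of $a$.

Let $A$ be a set of $t$ sites containing $a$ and the collector, and let $C$ be its complement. We first show that

$$H(X_a\mid M_C)\le\varepsilon K.\tag{4}$$

Fix $j$, and let $Q_b$ be the distribution of $M_C$ given $x_{aj}=b$. Give one site of $C$ the set $[K]$ if $c=1$, and $[K]\setminus\{j\}$ if $c=0$. Give the empty set to all remaining sites other than $a$.

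Let $e_c(\mu)$ be the probability that the output contains $j$, given $x_{aj}=0$ and $M_C=\mu$. Put $e_c(\mu)=0$ if $Q_0(\mu)=0$. The function $d=|e_1-e_0|$ takes values in $[0,1]$, and correctness gives

$$\mathbb E_{Q_0}[d]\ge1-2\delta .$$

Now consider an execution with $x_{aj}=1$ and $M_C=\mu$. The coalition $A$ can compute the following bit from its view. If $Q_0(\mu)=0$, the bit is 0. Otherwise, $A$ draws a new input and new coins for $a$, conditioned on $x_{aj}=0$ and $M_C=\mu$. It recomputes the collector's output with these, keeping the coins of all other sites. The bit records whether that output contains $j$.

This recomputation is possible because the sites of $C$ receive the same first-round messages as before. Everything they send is therefore unchanged, and $A$ can recompute the messages of its own members. Given $\mu$, the bit equals 1 with probability $e_c(\mu)$.

When $x_{aj}=1$, the union is $[K]$ for both values of $c$, so the two views of $A$ are within $2\delta$. In both cases $\mu$ has distribution $Q_1$. The distance between the two distributions of the pair ($\mu$, bit) is exactly $\mathbb E_{Q_1}[d]$, and hence

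$$\mathbb E_{Q_1}[d]\le2\delta .$$

So $Q_0$ and $Q_1$ are at distance at least $1-4\delta$, and $M_C$ determines $x_{aj}$ with error at most $2\delta$. Fano's inequality, summed over $j$, gives (4).

Let $S$ be any $m$ of the $N-2$ sites other than $a$ and the collector. Of the remaining $2t-2$, place $t$ in a set $T$ and the others in $A$, so that $C=S\cup T$. When the collector holds $[K]$, the union does not depend on $X_a$. Privacy against $T$ and Lemma 4.1 then give $I(X_a;M_T)\le2\varepsilon K$. With (4),

$$H(M_S)\ge I(X_a;M_S\mid M_T)\ge(1-3\varepsilon)K .$$

Averaging over $S$ shows that, under $\mathcal D$, site $a$ sends at least $(1-3\varepsilon)K(N-2)/m$ bits in expectation. Summing over the $N-1$ choices of $a$ completes the proof. □

To approach this bound, we run the tests directly on the input sharings. Nearly all of the available degree goes to the inputs and very little to the multipliers. One obstacle remains: each element of $F$ holds $\ell$ candidates, and they must be tested separately.

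Write $F=GF(2)[\xi]/(\Psi)$ with $\Psi$ irreducible of degree $\ell$, and put $R=E[\xi]/(\Psi)$. This ring contains both $F$ and $E$, and its elements have $\ell\kappa$ bits. Take the evaluation points in $F$. Let $\varphi:R\to E$ return the coefficient of $1$ in the basis $1,\xi,\dots,\xi^{\ell-1}$.

On the field $F$, the form $(v,v')\mapsto\varphi(vv')$ is nondegenerate. So there are nonzero $\theta_0,\dots,\theta_{\ell-1}\in F$ such that $\varphi(\theta_b\xi^c)$ is 1 for $b=c$ and 0 otherwise, for $0\le c<\ell$. By $E$-linearity, $\varphi(\theta_bv)$ is the coefficient of $\xi^b$ in $v$, for every $v\in R$.

---

**Protocol 2** Union in two rounds

**Require:** $\gamma=\sqrt{\ell\kappa/N}\le1/2$, $k=\lceil\gamma m\rceil$ and $n=m-k+1$. Packs now have $\ell n$ candidates. The slots $\beta_1,\dots,\beta_n$ are split into $\lceil n/k\rceil$ sets $B$ of size at most $k$.

*Phase 1: Share the bits*
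- For each pack, site $i$ reads its bits as the coefficients of $n$ elements of $F$, and shares these by a polynomial $f_i$.
- The collector sends $\rho_1,\dots,\rho_N$ to all sites.
- The sites generate the batches needed in Phase 2.

*Phase 2: Test*
- For each pack, every site computes its share of $f=\sum_i\rho_if_i$, a polynomial over $R$.
- The sites test $f$ once for each pair $(B,\theta_b)$.
- The collector outputs $\{j:z_j\ne0\}$.

---

**Theorem 5.2.** *If $1\le t<N/2$ and $\gamma\le1/2$, then Protocol 2 is a two-round $(t,\delta)$-secure protocol for the union. Its cost is at most*

$$(1+12\gamma)\,K\,\frac{N^2}{N-2t}+8\gamma\ell N^3 .$$

**Proof.** The polynomial $f$ has degree at most $t+n-1=N-t-k$, so it can be tested. The coefficient of $\xi^b$ in $f(\beta)$ is the fingerprint of the candidate stored in bit $b$ of slot $\beta$. Each candidate is therefore tested exactly once, and (1) gives $z_j=r_jy_j$.

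The error bound and the simulator are those of Theorem 3.2 with its Phase 2 omitted. Lemma 3.1 applies because each test has its own $g$ and $o$, even when several tests use the same $f$. The cost is counted below. □

## 6 Communication and Computation Costs

*Protocol 1.* There are $\lceil K/(\ell(N-t))\rceil$ packs, and sharing one costs $N(N-1)\ell$ bits over all sites. The inputs thus cost at most $KN(N-1)/(N-t)+N^2\ell$ bits. Sending $\rho$ costs at most $N^2\kappa$.

For one group, Phase 2 costs at most $N^2\ell\kappa$. The group has $\ell(N-t)$ tests. They need $2\ell$ batches, which cost at most $2N^2\ell\kappa$, and their openings cost at most $N^2\ell\kappa$. Since $N-t>N/2$ and $k\ge m/2$, all groups together cost at most

$$4N^2\ell\kappa\left(\frac{K}{\ell(N-t)k}+1\right)\le\frac{16N\kappa K}{m}+4N^2\ell\kappa .$$

Adding the terms gives the bound in Theorem 3.2.

*Protocol 2.* The number of packs is $J\le K/(\ell n)+1$. The inputs and $\rho$ cost at most $N^2K/n+N^2(\ell+\kappa)$. Because $\ell\kappa=\gamma^2N$ and $\gamma\le1/2$, the second term is at most $\gamma\ell N^3$.

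There are $\ell\lceil n/k\rceil\le\ell m/k\le\ell/\gamma$ pairs $(B,\theta_b)$. Each has $J$ tests, whose openings and batches cost at most

$$JN\ell\kappa+2\left\lceil\frac{J}{N-t}\right\rceil N^2\ell\kappa\le5JN\ell\kappa+2N^2\ell\kappa\le\frac{5N\kappa K}{n}+7N^2\ell\kappa .$$

Multiplying by $\ell/\gamma$ gives $5\gamma N^2K/n+7\gamma\ell N^3$. Finally, $n\ge(1-\gamma)m$ and $(1+5\gamma)/(1-\gamma)\le1+12\gamma$. This gives the bound in Theorem 5.2.

In both protocols, the sites and the simulators use only finite-field arithmetic and linear algebra. Their work is polynomial in $N$, $K$ and $\log(1/\delta)$.

**Corollary 6.1.** *Let $N\to\infty$ and $\delta\to0$, with $K$ and $1\le t<N/2$ depending on $N$.*

1. *If $\kappa=o(N-2t)$ and $N\kappa\log N=o(K)$, the optimal rate of a $(t,\delta)$-secure union protocol is $(1+o(1))N/(N-t)$. Three rounds attain it.*
2. *If $\kappa=o(N/\log N)$ and $K\ge N^2\log N$, the optimal rate of a two-round $(t,\delta)$-secure union protocol is $(1+o(1))N/(N-2t)$.*

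**Proof.** Part 1 follows from Theorems 3.2 and 4.3. In part 2, $\gamma\to0$ and $\ell N^3=O(KN^2/m)$, so Theorem 5.2 gives the upper bound. The lower bound is Theorem 5.1 for $t\ge2$ and Theorem 4.3 for $t=1$. □

### 6.1 Size of the Lower-Order Terms

Take $N=1{,}000$, $t=100$, $K=10^7$ and $\delta=2^{-40}$. Then $\ell=11$ and $\kappa=75$, and Theorem 3.2 bounds the rate by $1.11+1.5+0.5$, about 3.1 bits. The sharing step of [2] uses about $10^4$ bits per site per candidate. The encryption phase of [1], with 512-bit ciphertexts, uses about $5\times10^5$.

With few sites, or with $t$ very close to $N/2$, the term $16\kappa/(N-2t)$ dominates. Counting modulo a small prime, as described in Section 2, can then be cheaper than Protocol 1.

## 7 Conclusions and Further Work

With a semihonest majority-honest group of sites, the union of locally frequent itemsets can be found in three rounds, with statistical privacy and without disclosing intersection sizes. In the ranges of Corollary 6.1, the optimal rate is asymptotically $N/(N-t)$ bits per site per candidate. With only two rounds it is $N/(N-2t)$.

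Several cases remain open. For $N=2t+1$ and unrestricted rounds, our lower bound on the rate tends to 2, while the best upper bound we know is $O(\log N)$. We also do not know the exact rate when error and leakage must be zero, when sites may deviate from the protocol, or when the final announcement is included in the cost.
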